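# A Clipped Proximal Gradient Method for Essentially Smooth Convex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bello-Cruz, Melo and Serra proved that the proximal gradient method with Beck–Teboulle's line-search, applied to a cone-convex objective $G+H$ on $\mathbb R^n$, converges to a weakly efficient solution if $G$ is continuously differentiable everywhere and some point dominates all the iterates. We consider terms $G$ that are only essentially smooth: differentiable in the interior of their domain, with a Jacobian that blows up at its boundary. A bicriteria example shows that the method can then fail. We prove that clipping the scalarized gradients at any finite threshold restores the theorem, provided that $H$ is calm at the boundary of the domain of $G$. This proviso is void in the original setting. For any closed cone-convex $G$ on $\mathbb R^n$ whose domain has nonempty interior, we also determine exactly which points are wrong limits of the clipped method for some finite-valued $H$ and some choice of parameters. For a finite continuous cone-convex $G$ on a Hilbert space, the corresponding points for the original method are exactly those where $G$ is not Fréchet differentiable.

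**2020 Mathematics Subject Classification:** 90C29, 90C25, 49J52, 65K05

**Keywords:** Essential smoothness, Full convergence, Proximal gradient method, Vector optimization.

## 1 Introduction

Descent methods for vector optimization improve all the objectives at once, without fixing a scalarization in advance. Let $X$ be a real Hilbert space, and let $\mathbb R^m$ be ordered by a closed, convex, pointed cone $\mathcal K$ with nonempty interior. We study the problem

$$\min\nolimits_{\mathcal K}\ F(x):=G(x)+H(x)\qquad\text{subject to}\quad x\in X,\tag{1}$$

where $G$ and $H$ are $\mathcal K$-convex and may both take the value $+\infty_{\mathcal K}$. A point $\bar x\in\operatorname{dom}F$ is *weakly efficient* if no $x$ satisfies $F(x)\prec F(\bar x)$.

Steepest descent was carried over to vector problems in [10, 11], and the proximal point method in [8]. The multiobjective proximal gradient method is due to Tanabe, Fukuda and Yamashita [16], who obtained rates for Lipschitz gradients in [17]. Bello-Cruz, Melo and Serra [6] combined it with the line-search of [3] for a general cone. Their main result, [6, Theorem 4.2], concerns $X=\mathbb R^n$ and a continuously differentiable $G:\mathbb R^n\to\mathbb R^m$. It states that the iterates converge to a weakly efficient solution whenever

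$$\Omega:=\{x\in X\mid F(x)\preceq F(x^k)\ \ \forall k\}\neq\emptyset .\tag{2}$$

Later work includes an explicit line-search [5] and complexity bounds for gradients that are Hölder continuous on $\operatorname{dom}F$ [12].

More is known for $m=1$. Weak convergence in Hilbert spaces is proved in [7, 15], for gradients that are uniformly continuous on bounded or weakly compact sets. An extended-valued $G$ is allowed in [4, 15], provided that the sublevel sets of $F$ lie in the interior of $\operatorname{dom}G$. This covers barriers. In general it excludes functions such as $t\log t$ and $-\sqrt t$, which stay finite where their derivatives blow up.

Our aim is to find how much regularity of $G$ the theorem of [6] requires. We introduce a clipping threshold $\Lambda\in(0,+\infty]$ in the proximal subproblem and keep the line-search inequality. The method of [6] is the case $\Lambda=+\infty$, and the two methods agree as long as the Jacobian has norm at most $\Lambda$. Under the convexity and closedness assumptions of Section 2, we prove the following.

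1. **Convergence (Theorem 4.3).** In $\mathbb R^n$, with any finite $\Lambda$, the theorem of [6] holds for every essentially smooth $G$, provided that $H$ is calm at the boundary of $\operatorname{dom}G$. Each objective may therefore have its own domain, as when an entropy is traded against a linear cost. Clipping and calmness are unnecessary if every scalarization of $G$ is steep at the boundary. They are also unnecessary if $G$ is Fréchet differentiable with open domain, and then weak convergence holds in any Hilbert space.
2. **Failure without clipping (Example 4.5).** For an essentially smooth $G$ with two components, the method of [6] can converge to points that are not weakly efficient, from an open set of starting points.
3. **Exactness (Corollary 5.4).** Call a point a *false limit* if, for some finite continuous $H$ and some parameters, the iterates converge to it although it is not weakly efficient. In $\mathbb R^n$, the false limits of the clipped method are exactly the points where $G$ is not differentiable, every scalarization has a subgradient, and two feasible directions of $\operatorname{dom}G$ have a negative inner product. In a Hilbert space with $\operatorname{dom}G$ open, the false limits of the unclipped method are exactly the points where $G$ is not Fréchet differentiable.

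Rescaling the objectives is a known idea. Normalized gradients are used in [13], and scaled proximal subproblems in [9]. Here rescaling serves to prevent jamming at the boundary. Examples of jamming are also known, for feasible direction methods [18] and for particular nonsmooth functions [1]. Our converse differs from these in that both the function $G$ and the point are prescribed.

**Organization of the paper.** Section 2 fixes the assumptions and collects facts on steepness. Section 3 treats the clipped subproblem and the line-search. Section 4 proves convergence, and Section 5 proves the converse. Section 6 lists what remains open.

## 2 Notation and Basic Results

We assume $X\ne\{0\}$ and denote weak convergence by $\rightharpoonup$. We write $y\preceq y'$ if $y'-y\in\mathcal K$, and $y\prec y'$ if $y'-y\in\operatorname{int}\mathcal K$.

As in [6], fix a compact set $C$ of unit vectors whose convex conic hull is the dual cone $\mathcal K^*$. Since $\mathcal K$ is pointed, $C$ contains a basis of $\mathbb R^m$. Fix also $\zeta\in\operatorname{int}\mathcal K$ and $\delta>0$ with $\delta\le\langle\zeta,w\rangle\le1$ for all $w\in C$. Then

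$$y\preceq\delta^{-1}\|y\|\,\zeta\qquad\forall y\in\mathbb R^m.\tag{3}$$

Put
$$\varphi(y):=\max_{w\in C}\langle y,w\rangle,\qquad \chi(y):=\min_{w\in C}\langle y,w\rangle=-\varphi(-y).$$
The function $\varphi$ is sublinear, $1$-Lipschitz and nondecreasing for $\preceq$. Moreover, $y\preceq0$ if and only if $\varphi(y)\le0$, and $y\prec0$ if and only if $\varphi(y)<0$.

For a bounded linear map $A:X\to\mathbb R^m$, let $v(A)$ be the element of least norm of $A^*(\operatorname{conv}C)$. The projection theorem gives

$$\chi(Ad)\le\langle v(A),d\rangle\le\varphi(Ad)\quad\forall d\in X,\qquad\chi(Av(A))=\|v(A)\|^2.\tag{4}$$

For $Q:X\to\mathbb R^m\cup\{+\infty_{\mathcal K}\}$ and $w\in C$, let $Q_w:=\langle Q(\cdot),w\rangle$, with value $+\infty$ outside $\operatorname{dom}Q$. The map $Q$ is $\mathcal K$-convex if and only if every $Q_w$ is convex. The following assumptions hold throughout.

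**(A1)** $G$ and $H$ are $\mathcal K$-convex. The epigraph $\{(x,y)\in X\times\mathbb R^m\mid G(x)\preceq y\}$ is closed, and every $H_w$ is lower semicontinuous. The set $U:=\operatorname{int}\operatorname{dom}G$ meets $\operatorname{dom}H$.

**(A2)** For each $x\in U$, a bounded linear map $J(x):X\to\mathbb R^m$ is given such that

$$G(y)\succeq G(x)+J(x)(y-x)\qquad\forall y\in X.\tag{5}$$

Thus $J(x)$ is the Jacobian where $G$ is differentiable, and an arbitrary subgradient elsewhere. "Differentiable at $x$" always means that $x\in U$ and that $G$ is Fréchet differentiable there. Note that every $G_w$ and every $H_w$ has a continuous affine minorant.

**Lemma 2.1** *The following hold.*

(i) *On $U$, the map $G$ is locally Lipschitz and $J$ is locally bounded. The map $J$ is continuous at each point where $G$ is differentiable.*

(ii) *If $y^k\rightharpoonup y$ and $\{G(y^k)\}$ is bounded, then $y\in\operatorname{dom}G$ and $G_w(y)\le\liminf_kG_w(y^k)$ for all $w\in C$.*

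(iii) *If $y^k\rightharpoonup y$ and $F(y^k)\preceq b\in\mathbb R^m$ for all $k$, then $\{G(y^k)\}$ is bounded and $F(y)\preceq b$.*

*Proof.* (i) The convex function $\max_{w\in C}G_w/\langle\zeta,w\rangle$ has the closed sublevel sets $\{G\preceq t\zeta\}$, so it is continuous on $U$. Hence each $G_w$ is locally bounded above on $U$, and therefore locally Lipschitz. Its subgradients $J(x)^*w$ are then locally bounded. Since $C$ contains a basis, the first assertion follows.

Let $A$ be the derivative at $\bar x$, and put
$$\omega(r):=\sup_{\|y-\bar x\|\le r}\|G(y)-G(\bar x)-A(y-\bar x)\|=o(r).$$
For $\|y-\bar x\|\le r$, apply (5) to $y$ and $y+re$ with $\|e\|=1$. This gives $\|(J(y)-A)^*w\|\le2\omega(2r)/r$ for all $w\in C$, which proves continuity.

(ii) The epigraph is closed and convex, hence weakly closed. So $G(y)\preceq b$ for every cluster point $b$ of $\{G(y^k)\}$.

(iii) The affine minorants bound $G_w(y^k)$ and $H_w(y^k)$ from below, and their sum is bounded above. Thus $\{G(y^k)\}$ is bounded. Now use (ii) and the weak lower semicontinuity of $H_w$. ■

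We say that $G_w$ is *steep* at $x\in\operatorname{dom}G$ if $\partial G_w(x)=\emptyset$. This never happens at a point of $U$. The next lemma adapts the description of steepness in [14, Section 26].

**Lemma 2.2** *Let $x\in\operatorname{dom}G$, $y\in U$ and $w\in C$. Put $y_t:=x+t(y-x)$, which lies in $U$ for $t\in(0,1]$. The following are equivalent:*

(a) *$G_w$ is not steep at $x$;*

(b) *the quotient $(G_w(y_t)-G_w(x))/t$ is bounded below on $(0,1]$;*

(c) *$J(y_t)^*w$ is bounded on $(0,1]$;*

(d) *there is a sequence $y^k\to x$ in $U$ along which $G(y^k)$ and $J(y^k)^*w$ are bounded.*

*Proof.* The subgradient inequality shows that (a) implies (b).

Let $-M\le0$ be a lower bound in (b), and put $g_t:=J(y_t)^*w$. Then $G_w(y_t)\ge G_w(x)-M$, and (5) gives $\langle g_t,y-x\rangle\ge-M$. Hence, for every $e\in X$,
$$G_w(y+e)\ge G_w(y_t)+(1-t)\langle g_t,y-x\rangle+\langle g_t,e\rangle\ge G_w(x)-2M+\langle g_t,e\rangle .$$
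Since $G_w$ is bounded near $y$, (c) follows.

By convexity and (5), $G$ is bounded on the segment $[x,y]$, so (c) implies (d). Under (d), Lemma 2.1(ii) and (5) show that any weak cluster point of $J(y^k)^*w$ belongs to $\partial G_w(x)$. ■

**Definition 2.3** The map $G$ is *essentially smooth* if it is differentiable on $U$ and $\|J(y^k)\|\to+\infty$ whenever $\{y^k\}\subset U$ converges to a boundary point of $U$.

The map $H$ is *calm* at $x\in\operatorname{dom}H$ if there is $M$ such that $\varphi(H(y)-H(x))\le M\|y-x\|$ for all $y\in\operatorname{dom}H$ near $x$.

For example, the restriction of a finite continuous $\mathcal K$-convex map to a closed convex set is calm at every point of that set.

**Lemma 2.4** *Let $G$ be differentiable on $U$. Then $G$ is essentially smooth if and only if, at each point of $\operatorname{dom}G\setminus U$, at least one $G_w$ with $w\in C$ is steep.*

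*Proof.* Suppose that no $G_w$ is steep at $x\in\operatorname{dom}G\setminus U$. Lemma 2.2(c), applied to a basis in $C$, shows that $J(y_t)$ is bounded. So $G$ is not essentially smooth.

Conversely, let $J(y^k)$ be bounded along a sequence $y^k\to x\notin U$. By (5),
$$J(y^0)(y^k-y^0)\preceq G(y^k)-G(y^0)\preceq J(y^k)(y^k-y^0),$$
so $\{G(y^k)\}$ is bounded. Hence $x\in\operatorname{dom}G$, and Lemma 2.2(d) holds for every $w$. ■

We also use the following form of Fejér's principle.

**Lemma 2.5** ([2, Theorem 5.5]) *Let $S\subset X$ be nonempty. Suppose that $\|x^{k+1}-x\|\le\|x^k-x\|$ for all $x\in S$ and all $k$, and that every weak sequential cluster point of $\{x^k\}$ lies in $S$. Then $\{x^k\}$ converges weakly to a point of $S$.*

## 3 A Clipped Proximal Regularization and the Line-search Procedure

Fix $\Lambda\in(0,+\infty]$. For $x\in U\cap\operatorname{dom}H$ and $w\in C$, define
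$$s(x,w):=\max\Big\{1,\frac{\|J(x)^*w\|}{\Lambda}\Big\},\qquad\varphi_x(y):=\max_{w\in C}\frac{\langle y,w\rangle}{s(x,w)} .$$
The function $\varphi_x$ is sublinear and nondecreasing, and $\varphi_x(\zeta)\le1$. For $\alpha>0$, let
$$\psi_x(u):=\varphi_x\big(J(x)(u-x)+H(u)-H(x)\big),\qquad\theta_{x,\alpha}(u):=\psi_x(u)+\frac1{2\alpha}\|u-x\|^2 .$$
Since $\psi_x$ is proper, convex and lower semicontinuous, $\theta_{x,\alpha}$ has a unique minimizer $p(x,\alpha)\in\operatorname{dom}H$. If $\|J(x)\|\le\Lambda$, then $\varphi_x=\varphi$ and this is the subproblem of [6].

We say that $\alpha$ is *accepted at $x$* if $p=p(x,\alpha)$ satisfies

$$p\in U\qquad\text{and}\qquad G(p)-G(x)-J(x)(p-x)\preceq\frac1{2\alpha}\|p-x\|^2\zeta .\tag{6}$$

> **Line-search Procedure**
>
> **Step 0.** Take $x\in U\cap\operatorname{dom}H$, $\sigma>0$ and $\eta\in(0,1)$. Set $\alpha=\sigma$.
>
> **Step 1.** Compute $p(x,\alpha)$.
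>
> **Step 2.** If (6) holds, return $\alpha$. Otherwise replace $\alpha$ by $\eta\alpha$ and go to Step 1.

By (5) and (3), a sufficient condition for acceptance is

$$p\in U\qquad\text{and}\qquad\|J(p)-J(x)\|\le\frac{\delta}{2\alpha}\|p-x\|.\tag{7}$$

The next lemma is a weighted version of [6, Lemma 3.1 and Proposition 4.1]. We keep the linearization of $G$ in (10), because it will compensate for the weights.

**Lemma 3.1** *Let $x\in U\cap\operatorname{dom}H$, $p=p(x,\alpha)$ and $u\in\operatorname{dom}H$. Then*

$$\psi_x(u)\ge\psi_x(p)+\frac1\alpha\langle x-p,u-p\rangle,\qquad\psi_x(p)\le-\frac1\alpha\|p-x\|^2.\tag{8}$$

*If $\alpha$ is accepted at $x$, then also*

$$F_w(x)-F_w(p)\ge\frac{s(x,w)}{2\alpha}\|p-x\|^2\qquad\forall w\in C,\tag{9}$$

$$\|p-u\|^2\le\|x-u\|^2+2\alpha\,\varphi_x\big(G(x)+J(x)(u-x)+H(u)-F(p)\big).\tag{10}$$

*Proof.* The first inequality in (8) expresses the optimality condition $(x-p)/\alpha\in\partial\psi_x(p)$. The second is its case $u=x$.

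If (6) holds, then
$$\varphi_x(F(p)-F(x))\le\psi_x(p)+\frac1{2\alpha}\|p-x\|^2,$$
which together with (8) gives (9). By subadditivity, it also gives
$$\psi_x(u)\le\varphi_x\big(G(x)+J(x)(u-x)+H(u)-F(p)\big)+\psi_x(p)+\frac1{2\alpha}\|p-x\|^2 .$$
Combine this with (8) and the identity $2\langle x-p,u-p\rangle-\|p-x\|^2=\|p-u\|^2-\|x-u\|^2$ to obtain (10). ■

The following acceptance result needs differentiability at one point only.

**Lemma 3.2** *Let $G$ be differentiable at $\bar x\in\operatorname{dom}H$. Let $\{y^k\}\subset U\cap\operatorname{dom}H$ converge to $\bar x$, with $F(y^{k+1})\preceq F(y^k)$ and $\varphi(F(\bar x)-F(y^k))\to0$. Assume that there are $z\in\operatorname{dom}F$ and $\gamma>0$ with $\varphi(F(z)-F(y^k))\le-\gamma$ for all $k$. If $0<\beta_k\to0$, then $\beta_k$ is accepted at $y^k$ for all large $k$.*

*Proof.* Put $p^k:=p(y^k,\beta_k)$, $d^k:=p^k-y^k$ and $q^k:=J(y^k)d^k+H(p^k)-H(y^k)$. The sequence $\{J(y^k)\}$ is bounded, so $1\le s(y^k,w)\le S$ for some $S$. By (8) we have $q^k\preceq0$, and therefore

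$$\varphi(q^k)\le\psi_{y^k}(p^k)\le-\|d^k\|^2/\beta_k .\tag{11}$$

Fix $w\in C$. The numbers $H_w(y^k)=F_w(y^k)-G_w(y^k)$ are bounded above, and $H_w$ has an affine minorant. Thus (11) yields $\|d^k\|^2\le M\beta_k(1+\|d^k\|)$ for some $M$, and so $d^k\to0$. Consequently $p^k\in U$ for large $k$, and $q^k-(F(p^k)-F(y^k))\to0$.

For every $l$ and every $w\in C$, monotonicity and lower semicontinuity now give
$$\liminf_k\varphi(q^k)\ge\liminf_k\big(F_w(p^k)-F_w(y^l)\big)\ge F_w(\bar x)-F_w(y^l).$$
Maximize over $w$ and let $l\to\infty$. In view of (11), we obtain $\psi_{y^k}(p^k)\to0$.

On the other hand, (5) gives $\psi_{y^k}(z)\le-\gamma/S$. So (8) with $u=z$ shows that $\liminf_k\|d^k\|/\beta_k>0$. Since $J(p^k)-J(y^k)\to0$ by Lemma 2.1(i), condition (7) holds for large $k$. ■

**Proposition 3.3** *If $G$ is differentiable at $x\in\operatorname{dom}H$ and $x$ is not weakly efficient, then the line-search at $x$ terminates.*

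*Proof.* Apply Lemma 3.2 with $y^k=\bar x=x$ and $\beta_k=\sigma\eta^k$. ■

**Remark 3.4** In the counterexamples below we add $\max\{0,\|\cdot\|-R\}^2\zeta$ to $H$. If $x$ and $p(x,\alpha)$ have norm at most $R$, this changes neither $p(x,\alpha)$ nor the test (6). The addition makes every $F_w$ coercive. By Lemma 2.1, $F_w$ then attains its minimum on each nonempty set $\{F\preceq b\}$, and such a minimizer is weakly efficient. The failures we exhibit are therefore not caused by a lack of solutions.

## 4 The Clipped Proximal Gradient Method and Its Convergence

> **Vector Proximal Gradient Method with threshold $\Lambda$ (VPGM$_\Lambda$)**
>
> **Step 0.** Choose $x^0\in U\cap\operatorname{dom}H$, $\sigma>0$ and $\eta\in(0,1)$. Set $k=0$.
>
> **Step 1.** Stop if $x^k$ is weakly efficient.
>
> **Step 2.** Obtain $\alpha_k$ from the line-search at $x^k$, and set $x^{k+1}=p(x^k,\alpha_k)$. Increase $k$ by one and go to Step 1.

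In the next two propositions, $\{x^k\}$ is an infinite sequence generated by the method, and no differentiability is assumed. By (9), $F(x^{k+1})\preceq F(x^k)$. We say that the sequence *stalls* if there are $z\in\operatorname{dom}F$ and $\gamma>0$ such that

$$\varphi(F(z)-F(x^k))\le-\gamma\qquad\forall k.\tag{12}$$

**Proposition 4.1** *If $\Omega=\emptyset$, then $\|x^k\|\to+\infty$. If $\Omega\ne\emptyset$, then $\{x^k\}$ converges weakly to some $\bar x\in\Omega$, and $\bar x$ is weakly efficient provided that the sequence does not stall.*

*Proof.* By Lemma 2.1(iii), every weak sequential cluster point lies in $\Omega$. This proves the first assertion.

For $u\in\Omega$, (5) and (10) give $\|x^{k+1}-u\|\le\|x^k-u\|$, so Lemma 2.5 applies. If $F(z)\prec F(\bar x)$, then (12) holds with $\gamma=-\varphi(F(z)-F(\bar x))$. ■

The main step is to locate the points where stalling can occur.

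**Proposition 4.2** *If $\{x^k\}$ stalls, then it converges in norm to a point $\bar x\in\Omega$ with the following properties.*

(i) *There are $y,z\in\operatorname{dom}G$ with $\langle y-\bar x,z-\bar x\rangle<0$.*

(ii) *$G$ is not differentiable at $\bar x$.*

(iii) *If $\dim X<\infty$ and $\Lambda=+\infty$, then some $G_w$ with $w\in C$ is not steep at $\bar x$.*

(iv) *If $\dim X<\infty$, $\Lambda<+\infty$ and $H$ is calm at $\bar x$, then no $G_w$ with $w\in C$ is steep at $\bar x$.*

*Proof.* By convexity, we can move the point $z$ in (12) slightly towards $x^0$ at the cost of decreasing $\gamma$. So (12) holds for some $z\in U$. The estimates below are valid for every such $z$.

Choose $r>0$ such that $\|G(z+e)-G(z)\|\le\gamma/2$ whenever $\|e\|\le r$. Apply (5) to $x^k$ and $z+e$, and maximize over $e$. With $c:=\min\{\gamma/2,r\Lambda\}$, we get for all $w\in C$
$$\big\langle G(x^k)+J(x^k)(z-x^k)+H(z)-F(x^{k+1}),w\big\rangle\le-\frac\gamma2-r\|J(x^k)^*w\|\le-c\,s(x^k,w).$$
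Hence (10) gives

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2c\,\alpha_k .\tag{13}$$

By (13), (9) and (12), the tails
$$T_k:=\sum_{j\ge k}\alpha_j,\qquad E_k:=\sum_{j\ge k}\frac{\|x^{j+1}-x^j\|^2}{\alpha_j}$$
are finite and tend to zero. The Cauchy–Schwarz inequality shows that $\{x^k\}$ converges in norm to some $\bar x$, with

$$r_k^2\le T_kE_k,\qquad\text{where } r_k:=\|x^k-\bar x\|.\tag{14}$$

Lemma 2.1(iii) gives $\bar x\in\Omega$. Summing (13) from $k$ onward yields $2cT_k\le r_k^2-2\langle x^k-\bar x,z-\bar x\rangle$. Therefore, for all large $k$,

$$0<c\,T_k\le-2\langle x^k-\bar x,z-\bar x\rangle .\tag{15}$$

(i) Take $y=x^k$ in (15).

(ii) Suppose that $G$ is differentiable at $\bar x$, so that $\bar x\in U$. The numbers $\varphi(F(\bar x)-F(x^k))$ are nonpositive and nondecreasing. If their limit were negative, we could take $z=\bar x$ in (15), which is impossible. So the limit is zero, and Lemma 3.2 shows that $\alpha_k/\eta$ is accepted at $x^k$ for large $k$. But $\alpha_k\to0$, so the line-search rejected that value for large $k$. This is a contradiction.

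(iii) Here $\varphi_{x^k}=\varphi$. For $u\in\operatorname{dom}F$, the last term of (10) is at most $2\alpha_k\varphi(F(u)-F(\bar x))$. Sum from $k$ onward and use (14). With $v^k:=(x^k-\bar x)/T_k$, this gives

$$\langle v^k,u-\bar x\rangle\le\varphi(F(u)-F(\bar x))+E_k/2\qquad\forall u\in\operatorname{dom}F.\tag{16}$$

We claim that $\{v^k\}$ is bounded. Otherwise, along a subsequence, $\|v^k\|\to\infty$ and $v^k/\|v^k\|\to e$ with $\|e\|=1$. Then (16) gives $\langle e,u-\bar x\rangle\le0$ on $\operatorname{dom}F$. Taking $u=x^k$ shows that $\langle e,v^k\rangle\le0$ for all $k$. In the limit, $\|e\|^2\le0$, which is absurd.

Thus a cluster point $v$ of $\{v^k\}$ satisfies $\langle v,u-\bar x\rangle\le\varphi(F(u)-F(\bar x))$ on $\operatorname{dom}F$. Take $u=y_t:=\bar x+t(z-\bar x)$, and use $H(y_t)-H(\bar x)\preceq t(H(z)-H(\bar x))$. We obtain a constant $M$ such that the compact sets
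$$C_t:=\{w\in C\mid G_w(y_t)-G_w(\bar x)\ge-Mt\},\qquad t\in(0,1],$$
are nonempty. By convexity they decrease as $t\downarrow0$, so they have a common element $w$. By Lemma 2.2, this $G_w$ is not steep at $\bar x$.

(iv) Suppose that $G_w$ is steep at $\bar x$, and put $s_k:=s(x^k,w)$. Lemmas 2.1(iii) and 2.2(d) give $\|J(x^k)^*w\|\to\infty$, so $s_k\to\infty$. Hence the set
$$I:=\{k\mid s_k\le s_j\ \ \forall j\ge k\}$$
is infinite. By (15), there is $b>0$ such that $r_k\ge2bT_k>0$ for large $k$. For large $k\in I$, (9) and (14) give
$$F_w(x^k)-F_w(\bar x)\ge\frac{s_kE_k}2\ge\frac{s_kr_k^2}{2T_k}\ge b\,s_kr_k .$$
If $M$ is a calmness constant of $H$ at $\bar x$, it follows that

$$G_w(x^k)-G_w(\bar x)\ge(b\,s_k-M)\,r_k .\tag{17}$$

After passing to an infinite subset of $I$, the unit vectors $e^k:=(x^k-\bar x)/r_k$ converge along $I$ to some $e$. Fix $l\in I$ and let $u^k:=\bar x+r_ke^l$. These points approach $\bar x$ along the segment from $x^l\in U$. Since Lemma 2.2(b) fails and difference quotients are monotone, $G_w(u^k)\le G_w(\bar x)$ for large $k$. Thus (17) and (5) yield
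$$(b\,s_k-M)\,r_k\le G_w(x^k)-G_w(u^k)\le\|J(x^k)^*w\|\,\|x^k-u^k\|\le\Lambda s_kr_k\|e^k-e^l\| .$$
Divide by $s_kr_k$ and let $k\to\infty$ in $I$. We get $b\le\Lambda\|e-e^l\|$, which is false for large $l\in I$. ■

We can now prove the convergence theorem.

**Theorem 4.3** *Assume (A1) and (A2), and let $G$ be differentiable at each point of $U\cap\operatorname{dom}H$. Suppose that one of the following holds:*

(a) *$\operatorname{dom}F\subset U$, with $X$ and $\Lambda\in(0,+\infty]$ arbitrary;*

(b) *$\dim X<\infty$, $\Lambda=+\infty$, and every $G_w$ with $w\in C$ is steep at each point of $\operatorname{dom}F\setminus U$;*

(c) *$\dim X<\infty$, $\Lambda<+\infty$, $G$ is essentially smooth, and $H$ is calm at each point of $\operatorname{dom}F\setminus U$.*

*Then VPGM$_\Lambda$ either stops at a weakly efficient solution or generates an infinite sequence that does not stall. If $\Omega\ne\emptyset$, this sequence converges weakly (in norm, when $\dim X<\infty$) to a weakly efficient solution of (1). If $\Omega=\emptyset$, then $\|x^k\|\to+\infty$.*

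*Proof.* Every line-search terminates, by Proposition 3.3. Suppose that an infinite sequence stalls. By Proposition 4.2(ii), its limit lies in $\operatorname{dom}F\setminus U$. In case (a) this set is empty. In case (b) we contradict Proposition 4.2(iii). In case (c), Lemma 2.4 contradicts Proposition 4.2(iv). The remaining assertions follow from Proposition 4.1. ■

Theorem 4.2 of [6] is case (a) with $X=U=\mathbb R^n$ and $\Lambda=+\infty$. Case (b) requires all the scalarizations to be steep, whereas case (c) requires only one. This difference is what allows objectives with different domains.

**Corollary 4.4** *Let $G_1,\dots,G_m$ be proper, lower semicontinuous, convex functions on $\mathbb R^n$, each essentially smooth on its own domain. Let $h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be convex, and let $D$ be closed and convex. Apply VPGM$_\Lambda$, with $\Lambda<+\infty$, $\mathcal K=\mathbb R^m_+$ and $C$ the canonical basis, to minimize $(G_i+h_i)_{i=1}^m$ over $D$, starting from $x^0\in D\cap\bigcap_i\operatorname{int}\operatorname{dom}G_i$. If $\{x\mid F(x)\preceq F(x^0)\}$ is bounded, then the method stops at, or converges to, a weak Pareto point.*

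*Proof.* Let $G=(G_i)_i$ with domain $\bigcap_i\operatorname{dom}G_i$, and let $H=(h_i)_i$ with domain $D$. Then (A1) and (A2) hold, and $H$ is calm on $D$. Each boundary point of $U=\bigcap_i\operatorname{int}\operatorname{dom}G_i$ is a boundary point of some $\operatorname{int}\operatorname{dom}G_i$, so $G$ is essentially smooth. The iterates are bounded, and Theorem 4.3(c) applies. ■

The corollary is false without clipping.

**Example 4.5** Let $\mathcal K=\mathbb R^2_+$, let $C$ be the canonical basis, and let $\zeta=(1,1)$ and $\Lambda=+\infty$. On $\mathbb R^2$, consider
$$G_1(a,b)=2a-2\sqrt b\quad(b\ge0),\qquad G_2(a,b)=a+b .$$
Both functions are essentially smooth. First take $H=0$. No point is weakly efficient, because decreasing $a$ improves both objectives. So the method generates an infinite sequence $(a_k,b_k)$ with $b_k>0$.

By (4), $p(x,\alpha)=x-\alpha v$, where $v=v(J(x))$ is the point of least norm on the segment joining $g_1=(2,-b^{-1/2})$ and $g_2=(1,1)$. Since
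$$\langle g_1-g_2,g_2\rangle<0<\langle g_1-g_2,g_1\rangle,$$
this point is not an endpoint, and so it is orthogonal to $g_1-g_2$. Thus $v_1=(1+b^{-1/2})v_2>0$, and $\|v\|\le\sqrt2$. It follows that
$$0<a_k-a_{k+1}=\big(1+b_k^{-1/2}\big)(b_k-b_{k+1})\le\big(b_k+2\sqrt{b_k}\big)-\big(b_{k+1}+2\sqrt{b_{k+1}}\big).$$
Hence the iterates converge to some $\bar x\in\operatorname{dom}G$, and $F(\bar x-(1,0))\prec F(\bar x)$.

Now fix $\sigma$ and a bounded open set of starting points in $U$. All iterates, all trial points and all the points $\bar x-(1,0)$ lie in one ball. Remark 3.4 therefore gives a smooth convex $H$ for which both objectives are coercive and every one of these runs still converges to a point that is not weakly efficient. This holds for every $\eta\in(0,1)$. By Corollary 4.4, any finite $\Lambda$ removes the failure.

## 5 Characterization of the False Limits

Let $\mathcal S(G)$ be the set of points $\bar x\in\operatorname{dom}G$ such that:

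- **(S1)** $G$ is not differentiable at $\bar x$;
- **(S2)** $\langle y-\bar x,z-\bar x\rangle<0$ for some $y,z\in\operatorname{dom}G$;
- **(S3)** no $G_w$ with $w\in C$ is steep at $\bar x$.

Conditions (S2) and (S3) are automatic in $U$, and (S1) is automatic outside $U$. The next theorem shows that the method can fail at every point of $\mathcal S(G)$.

**Theorem 5.1** *Let $G$ and $J$ be as in (A1) and (A2). Let $\bar x\in\mathcal S(G)$, $\sigma>0$ and $\eta\in(0,1/2)$. Then there are $N>0$, $x^0\in U$ and a continuous $\mathcal K$-convex $H:X\to\mathbb R^m$ with the following properties. Every $F_w$ is coercive, $\bar x$ is not weakly efficient, and for every $\Lambda\in[N,+\infty]$ the method generates an infinite sequence converging in norm to $\bar x$.*

By translation, assume that $\bar x=0$ and $G(0)=0$. The harder case is $0\in U$, and the next two lemmas concern that case. The plan is to tilt $G$ by a linear map so that $0$ barely fails to be weakly efficient, while the steepest descent direction points almost exactly at $0$ from arbitrarily close points. A small convex correction then joins these points into one trajectory.

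Choose $\rho,N>0$ such that the closed ball $B_\rho$ about $0$ lies in $U$, the map $G$ is $N$-Lipschitz on $B_\rho$, and $\|J\|\le N$ on $B_\rho$. For a bounded linear map $L:X\to\mathbb R^m$, put
$$c(L):=\limsup_{y\to0}\frac{\chi(G(y)+Ly)}{\|y\|},\qquad\mu(L):=\sup_{y\in\operatorname{dom}G\setminus\{0\}}\frac{-\varphi(G(y)+Ly)}{\|y\|}.$$
Both quantities are finite, the second by (5) at $x=0$. Both are $1$-Lipschitz functions of $L$.

**Lemma 5.2** *If $G$ is not differentiable at $0\in U$, then there are $c_0,M>0$ such that, for each $\lambda\in(0,1]$, some $L$ satisfies $\|L\|\le M$, $c(L)\ge c_0$ and $\mu(L)=3\lambda$.*

*Proof.* The map $R(y):=G(y)-J(0)y$ takes values in $\mathcal K$ and is $2N$-Lipschitz on $B_\rho$. Since $J(0)$ is not a Fréchet derivative, there are $y^j\to0$ with $R(y^j)/\|y^j\|\to\kappa\in\mathcal K\setminus\{0\}$. Let
$$a:=\max_{w\in C}\frac{\langle\kappa,w\rangle}{\langle\zeta,w\rangle}>0,\qquad\xi:=a\zeta-\kappa .$$
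Then $\xi\in\mathcal K$, and $\langle\xi,w_0\rangle=0$ for some $w_0\in C$.

After passing to a subsequence, there is a unit vector $e$ with $\langle e,y^j\rangle\ge0$ for all $j$. Put $b:=\min\{1/2,a\delta/(4N)\}$ and
$$L^ty:=-J(0)y+\langle e,y\rangle(\xi/b+t\zeta),\qquad t\ge0 .$$
The points $\hat y^j:=y^j+b\|y^j\|e$ satisfy $\langle e,\hat y^j\rangle\ge b\|y^j\|$. Therefore
$$\chi(G(\hat y^j)+L^t\hat y^j)\ge\chi\big(R(\hat y^j)+\|y^j\|\xi\big)\ge\big(a\delta-2Nb-o(1)\big)\|y^j\| .$$
Since $0<\|\hat y^j\|\le2\|y^j\|$, we get $c(L^t)\ge c_0:=a\delta/4$ for every $t\ge0$.

Pairing with $w_0$ shows that $\mu(L^0)\le0$. Testing $y=-\rho e$ shows that $\mu(L^t)\to+\infty$ as $t\to\infty$. Choose $\bar t$ with $\mu(L^{\bar t})\ge3$, let $M:=1+\max_{0\le t\le\bar t}\|L^t\|$, and apply the intermediate value theorem. ■

**Lemma 5.3** *Let $c:=c(L)>0$, $\varepsilon>0$ and $\eta\in(0,1/2)$. There are $\alpha\in\{\sigma\eta^l\mid l=0,1,\dots\}$ and $y\in B_\rho$ such that*
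$$\|y\|=c\alpha\le\varepsilon,\qquad\|v(J(y)+L)-y/\alpha\|\le\varepsilon,\qquad\|J(y)y-G(y)\|\le\varepsilon\alpha .$$

*Proof.* Let $\nu\in(0,c)$, $f(y):=\chi(G(y)+Ly)$ and $t_l:=c\sigma\eta^l$. Choose $l_0$ such that $t_{l_0}\le\min\{\varepsilon,\rho/2\}$ and $f(y)\le(c+\nu)\|y\|$ whenever $\|y\|\le2t_{l_0}$. A large multiple $\bar w$ of an interior point of $\mathcal K^*$ satisfies $\|u\|\le\langle u,\bar w\rangle$ for all $u\in\mathcal K$. Fix an integer $n_0\ge2N\|\bar w\|/\nu$.

By the definition of $c$, there are a unit vector $e$ and $t'\in(0,t_{l_0+n_0}]$ with $f(t'e)\ge(c-\nu)t'$. The quotient $Q(t):=G(te)/t$ is nondecreasing for $\preceq$ on $(0,\rho]$, and $\|Q(t)\|\le N$. By telescoping, some $l\in\{l_0+1,\dots,l_0+n_0\}$ satisfies $\langle Q(t_{l-1})-Q(t_l),\bar w\rangle\le\nu$.

Set $y:=t_le$ and $\alpha:=\sigma\eta^l$, so that $y/\alpha=ce$. The monotonicity of $Q$ gives $f(y)\ge(c-\nu)t_l$. By (5) and $2t_l\le t_{l-1}$,
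$$0\preceq J(y)y-G(y)\preceq G(2y)-2G(y)\preceq2t_l\big(Q(t_{l-1})-Q(t_l)\big).$$
Hence $\|J(y)y-G(y)\|\le2\nu c\alpha$.

Let $A:=J(y)+L$ and $v:=v(A)$. By (4), $\langle v,y\rangle\ge\chi(Ay)\ge f(y)$, so $\langle v,e\rangle\ge c-\nu>0$. By (5), (4) and the superadditivity of $\chi$,
$$2(c+\nu)t_l\ge f\big(y+t_lv/\|v\|\big)\ge f(y)+t_l\|v\| .$$
Thus $\|v\|\le c+3\nu$, and so $\|v-ce\|^2\le8c\nu+9\nu^2$. It suffices to take $\nu$ small. ■

*Proof of Theorem 5.1.* In both cases below, $\|J(x^k)\|\le N$ along the sequence, so clipping is inactive for $\Lambda\ge N$. The iterates and trial points are bounded, and we exhibit a point $z$ with $F(z)\prec F(0)$. Since the steps are accepted and $x^k\to0$, we also have $F(0)\preceq F(x^k)$, so the method never stops. Coercivity then follows from Remark 3.4, with a ball containing all these points.

**Case 1: $0\in U$.** Take $c_0$ and $M$ from Lemma 5.2, and put $M_1:=N+M+2$. Fix $\lambda\in(0,\min\{1,c_0/4\}]$. Step 4 imposes one more upper bound on $\lambda$, which depends only on $c_0$, $M_1$ and $\eta$.

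Let $L$ be given by Lemma 5.2, and choose $z\in\operatorname{dom}G\setminus\{0\}$ with

$$\varphi(G(z)+Lz)\le-2\lambda\|z\|.\tag{18}$$

Choose a basis $\xi_1,\dots,\xi_m\in\mathcal K$ of $\mathbb R^m$ with sum $\zeta$. To obtain one, complete $\zeta$ to a basis by short vectors $\xi_2,\dots,\xi_m\in\mathcal K$, and put $\xi_1:=\zeta-\sum_{i\ge2}\xi_i$. Define
$$q:=-\frac z{\|z\|},\qquad\tau:=\frac{\lambda}{2\sum_i\|\xi_i\|},\qquad L_k:=L+2^{-k}\tau\langle q,\cdot\rangle\zeta .$$
Then $\|L_k-L\|\le\lambda/2$. Finally, let $\varepsilon_k:=2^{-k}\varepsilon$, where $\varepsilon\in(0,\lambda/2]$ will be taken small in terms of the data chosen so far.

*Step 1: the iterates.* Apply Lemma 5.3 successively to $L_0,L_1,\dots$, with tolerance $\varepsilon_0$ for $k=0$ and $\min\{\varepsilon_k,\varepsilon_{k-1}\alpha_{k-1}\}$ for $k\ge1$. This produces points $x^k\to0$ in $B_\rho$ and stepsizes $\alpha_k$. Put
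$$v^k:=\frac{x^k-x^{k+1}}{\alpha_k},\qquad g^k:=v(J(x^k)+L_k).$$
By construction,

$$\|x^{k+1}\|\le\varepsilon_k\alpha_k,\qquad\|v^k-g^k\|\le2\varepsilon_k,\qquad\|J(x^k)x^k-G(x^k)\|\le\varepsilon_k\alpha_k .\tag{19}$$

Since $\|x^k\|/\alpha_k=c(L_k)\ge c_0-\lambda/2$ and $\|g^k\|\le\|J(x^k)+L_k\|$, both $\|v^k\|$ and $\|g^k\|$ lie in $[c_0/2,M_1]$.

By (5), $J(x^k)z\preceq G(z)+J(x^k)x^k-G(x^k)$. Also $L_kz\preceq Lz$. Thus (4), (18) and (19) give $\langle g^k,z\rangle\le-2\lambda\|z\|+\varepsilon\sigma$. For small $\varepsilon$, it follows that

$$\langle v^k,q\rangle\ge\lambda\qquad\forall k.\tag{20}$$

There is a positive multiple $S_k$ of an orthogonal operator on $X$ such that
$$S_kg^k=v^k,\qquad\|S_k-\mathrm{Id}\|\le\|v^k-g^k\|/\|g^k\|.$$
If the two vectors are collinear, a positive scalar works, because $\|v^k-g^k\|<\|g^k\|$. Otherwise, identify their span with $\mathbb C$, multiply by $v^k/g^k$ there, and multiply by $\|v^k\|/\|g^k\|$ on the orthogonal complement.

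Let $A_k:=(J(x^k)+L_k)S_k^*-J(x^k)$. Then $(J(x^k)+A_k)^*=S_k(J(x^k)+L_k)^*$, and $S_k$ maps elements of least norm to elements of least norm. Hence

$$v(J(x^k)+A_k)=v^k,\qquad\|A_k-L_k\|\le4M_1\varepsilon_k/c_0 .\tag{21}$$

*Step 2: the map $H$.* Write $Ly=\sum_i\langle a_i,y\rangle\xi_i$ and $A_ky=\sum_i\langle a_i^k,y\rangle\xi_i$. For small $\varepsilon$, (21) gives
$$\|a_i^k-a_i-2^{-k}\tau q\|\le2^{-k}\frac{\tau\lambda}{3M_1}\qquad\forall i,k .$$
In particular, $\|a_i^k-a_i\|\le2\tau$, and so $\|A_k-L\|\le\lambda$. Moreover, $a_i^j-a_i^{j+1}$ lies within $2^{-j-1}\tau\lambda/M_1$ of $2^{-j-1}\tau q$. By (20),

$$\langle a_i^j-a_i^{j+1},x^l-x^{l+1}\rangle\ge0\qquad\forall i,j,l.\tag{22}$$

We interpolate these slopes by a supremum of affine functions, as in Rockafellar's construction for cyclically monotone sets [14, Section 24]. Define
$$\ell_{i,0}(u):=\langle a_i^0,u\rangle,\qquad\ell_{i,j+1}(u):=\ell_{i,j}(u)-\langle a_i^j-a_i^{j+1},u-x^{j+1}\rangle,\qquad h_i:=\sup_j\ell_{i,j}.$$
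The function $\ell_{i,j}$ has slope $a_i^j$. By (22), the difference $\ell_{i,j}(x^l)-\ell_{i,j+1}(x^l)$ is nonnegative for $l\le j+1$ and nonpositive for $l\ge j+1$. Hence $h_i=\ell_{i,k}$ at both $x^k$ and $x^{k+1}$.

The function $h_i-\langle a_i,\cdot\rangle$ is a supremum of $2\tau$-Lipschitz functions and is finite at $x^0$. So it is finite and $2\tau$-Lipschitz. Consequently $H:=\sum_ih_i\xi_i$ is $\mathcal K$-convex, $H-L$ is $\lambda$-Lipschitz, and

$$H(u)-H(x^k)\succeq A_k(u-x^k)\quad\forall u,\qquad\text{with equality at }u=x^{k+1}.\tag{23}$$

By (18), $\varphi(F(z)-F(0))\le-\lambda\|z\|$, so $F(z)\prec F(0)$.

*Step 3: $\alpha_k$ is accepted.* Fix $k$ and $\alpha>0$. Put $P:=J(x^k)+A_k$ and $\hat p:=x^k-\alpha v^k$. By (23), (21) and (4), we have $\psi_{x^k}(u)\ge\langle v^k,u-x^k\rangle$. Thus
$$\theta_{x^k,\alpha}(u)\ge\frac1{2\alpha}\|u-\hat p\|^2-\frac\alpha2\|v^k\|^2\qquad\forall u .$$
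Since $\varphi(-Pv^k)=-\|v^k\|^2$ and $H-A_k$ is $2\lambda$-Lipschitz,
$$\theta_{x^k,\alpha}(\hat p)\le-\frac\alpha2\|v^k\|^2+2\lambda\alpha M_1 .$$
For $\alpha=\alpha_k$ we have $\hat p=x^{k+1}$, and the equality in (23) removes the last term. Therefore

$$p(x^k,\alpha_k)=x^{k+1},\qquad\|p(x^k,\alpha)-\hat p\|\le2\alpha\sqrt{\lambda M_1}.\tag{24}$$

By (19), for small $\varepsilon$,
$$\|G(x^{k+1})-G(x^k)-J(x^k)(x^{k+1}-x^k)\|\le(1+2N)\varepsilon\alpha_k\le\frac{\delta c_0^2\alpha_k}8\le\frac\delta{2\alpha_k}\|x^{k+1}-x^k\|^2 .$$
In view of (3), $\alpha_k$ is accepted at $x^k$.

*Step 4: all earlier trials are rejected.* Suppose that some $\alpha\ge\alpha_k/\eta$ is accepted at $x^k$, and let $p:=p(x^k,\alpha)$. In this step, the constants in $O(\cdot)$ depend only on $M_1$. Since $\hat p=x^{k+1}-(\alpha-\alpha_k)v^k$, (19) and (24) give
$$p=-(\alpha-\alpha_k)v^k+\alpha\,O(\sqrt\lambda).$$
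Let $\Delta:=G(p)-G(x^k)-J(x^k)(p-x^k)$. As $J(x^k)x^k\succeq G(x^k)$, we have $\Delta\succeq G(p)+A_kp-Pp$. Using $\mu(L)=3\lambda$, $\|A_k-L\|\le\lambda$ and $\|P\|\le M_1$, we obtain
$$\begin{aligned}\varphi(\Delta)&\ge\varphi(G(p)+A_kp)-\varphi(Pp)\\&\ge-4\lambda\|p\|+(\alpha-\alpha_k)\|v^k\|^2-\alpha\,O(\sqrt\lambda)\\&\ge\alpha\big((1-\eta)\|v^k\|^2-O(\sqrt\lambda)\big).\end{aligned}$$
On the other hand, (6) and (24) give
$$\varphi(\Delta)\le\frac1{2\alpha}\|p-x^k\|^2\le\alpha\big(\tfrac12\|v^k\|^2+O(\sqrt\lambda)\big).$$
Hence $(\tfrac12-\eta)c_0^2/4\le O(\sqrt\lambda)$, which is false if $\lambda$ was chosen small enough. So the line-search at $x^k$ returns $\alpha_k$, and the method generates $\{x^k\}$.

**Case 2: $0\notin U$.** Since $U$ is dense in $\operatorname{dom}G$, (S2) gives $y,z\in U$ with $\langle y,z\rangle<0$. Put $d:=y/\|y\|$. By convexity, $td\in U$ for $0<t\le\|y\|$, and $td\notin U$ for $t\le0$. By (S3) and Lemma 2.2, there is $N>0$ with $\|J(td)\|\le N$ for $0<t\le\|y\|$. Let
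$$H(u):=\Big(M\langle d,u\rangle+\frac N\delta\,\|u-\langle d,u\rangle d\|\Big)\zeta ,$$
where $M$ is so large that $M\delta-N\ge4N/\delta$ and $F(z)\prec F(0)$.

Let $x=td$ with $0<t\le\|y\|$. Projecting $u$ onto $\mathbb Rd$ increases neither $\psi_x(u)$ nor $\|u-x\|$, so $p(x,\alpha)\in\mathbb Rd$. Minimizing on this line gives
$$p(x,\alpha)=x-\alpha b\,d,\qquad b:=\chi(J(x)d+M\zeta)\in[4N/\delta,\,M+N].$$
If $\alpha b\ge t$, the trial point lies outside $U$ and is rejected. If $\alpha b<t$, then (7) holds and $\alpha$ is accepted.

Starting from $x^0=y$, we therefore obtain $x^k=t_kd$ with
$$0<t_{k+1}\le\max\{t_k-4\sigma N/\delta,\ (1-\eta)t_k\}.$$
Hence $t_k\to0$. ■

Call $\bar x$ a *false limit with threshold $\Lambda$* if there are $\sigma$, $\eta$, $x^0$ and a continuous $\mathcal K$-convex $H:X\to\mathbb R^m$ such that VPGM$_\Lambda$ generates an infinite sequence converging weakly to $\bar x$, while $\bar x$ is not weakly efficient.

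**Corollary 5.4** *Let $G$ and $J$ be as in (A1) and (A2).*

(i) *Let $\dim X<\infty$. A point is a false limit for some finite threshold if and only if it belongs to $\mathcal S(G)$. In particular, when (S2) holds at every point of $\operatorname{dom}G$, there are no such false limits if and only if $G$ is essentially smooth.*

(ii) *Let $X$ be any Hilbert space, and let $\operatorname{dom}G$ be open. The false limits with threshold $\Lambda=+\infty$ are exactly the points of $\operatorname{dom}G$ where $G$ is not Fréchet differentiable.*

*Proof.* A weak limit of the iterates lies in $\Omega$. So, by Proposition 4.1, a sequence with a false limit stalls. A finite continuous $\mathcal K$-convex map is locally Lipschitz, hence calm. Proposition 4.2 now shows, in both cases, that the limit lies in $\mathcal S(G)$. Theorem 5.1 gives the reverse inclusions. The last assertion of (i) follows from Lemma 2.4. ■

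## 6 Concluding Remarks

For a finite-valued $G$, the differentiability assumed in [6] is necessary if the theorem is to hold for all $H$ and all parameters. The assumption that $G$ is finite-valued can be dropped: in finite dimension, clipping extends the theorem to every essentially smooth $G$, as long as $H$ is calm at the boundary.

Several questions remain open. We do not know whether cases (b) and (c) of Theorem 4.3 hold in infinite dimension, or whether calmness can be removed from case (c). The construction at interior points uses $\eta<1/2$, so the set of false limits may be smaller when a larger $\eta$ is fixed. For the unclipped method, Example 4.5 shows that a point where only some scalarizations are steep can be a false limit, but we have not classified such points.
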